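# When Objective Values Force Strong Convergence of Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what the objective values of a projection method reveal about strong convergence of its iterates. The setting is solvable convex minimization in Hilbert spaces, with an $L$-Lipschitz gradient and a constant step size. For the gradient projection method with step at most $1/L$, and for the proximal point method, the possible sequences $\{\phi_k\}$ of objective errors are exactly the nonnegative, convex, summable sequences. Each of them occurs with strongly convergent iterates. It also occurs with iterates that converge only weakly if and only if $\sum_k\sqrt{\phi_k/k}=\infty$, and this holds if and only if it cannot occur in finite dimension. For a family of inertial methods, ranging from constant inertia to Nesterov's rule, an integral test decides which regularly varying rates force strong convergence. For each such rate that fails the test, we construct one smooth unconstrained problem on which all these methods beat the rate but converge only weakly from a dense $G_\delta$ set of starting points. The same test governs the dual gap of the extragradient method, with small constant inertia, for Lipschitz pseudo-monotone variational inequalities.

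**Keywords:** strong convergence; rate of convergence; gradient projection; extragradient method; inertial extrapolation; pseudo-monotonicity

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $\rightharpoonup$ for weak convergence and $a^+=\max\{a,0\}$.

**Problem 1.** Given an $L$-Lipschitz mapping $A:H\to H$, find a point of
$$VI(C,A):=\{x^*\in C:\ \langle Ax^*,y-x^*\rangle\ge0\ \ \forall y\in C\}.$$

The mapping $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Our main case is $A=\nabla\Lambda$, where $\Lambda:H\to\mathbb R$ is convex and attains its minimum on $C$. We then call $(C,\Lambda)$ a *convex problem*. A sequence $\{x_k\}$ generated by a method is a *run*, and its *history* is
$$\phi_k:=\Lambda(x_k)-\min_C\Lambda,\qquad k\ge0 .$$

Let $P_C$ be the metric projection onto $C$. If $u=P_C(w-\lambda g)$, then
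$$2\lambda\langle g,u-p\rangle\le\|w-p\|^2-\|u-p\|^2-\|u-w\|^2\qquad\forall p\in C.\tag{1}$$
The classical methods for Problem 1 are the gradient projection method $x_{k+1}=P_C(x_k-\lambda Ax_k)$, the proximal point method, and Korpelevich's extragradient method [1],
$$y_k=P_C(x_k-\lambda Ax_k),\qquad x_{k+1}=P_C(x_k-\lambda Ay_k).$$
Inertial versions apply the same steps at an extrapolated point [2–5].

In infinite dimension, weak convergence is in general all that one can expect. Baillon [6] showed this for gradient flows, Güler [7] for the proximal point method, and Hundal [8] for alternating projections. Bauschke and Tung [9,10] recently gave examples based on a Gaussian curve, including one for FISTA with a cone constraint.

Liu, Qin and Yao [11] proposed Mann-type and viscosity modifications of inertial projection methods in order to obtain strong convergence. One of their motives is the impression that objective values converge faster when the iterates converge strongly; see also [12]. It goes back to Güler [7], who improved the proximal rate $O(1/k)$ to $o(1/k)$ for strongly convergent runs. However, $o(1/k)$ is now known to hold without strong convergence [13], as is $o(1/k^2)$ for certain accelerated methods [14]. So the question remains: *which histories are compatible with each kind of convergence?*

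We answer it as follows, for constant step sizes in the ranges fixed in Section 2.

- For the gradient projection and proximal point methods on convex problems, Theorem 1 describes all histories exactly. Every history belongs to a strongly convergent run, so strong convergence guarantees no improvement of the rate. The histories of runs that converge only weakly are precisely those that are impossible in finite dimension.
- For inertial methods on convex problems, Theorems 2 and 3 give an integral test for the rates that force strong convergence. It is sharp for all regular rates, as defined below, and for all rates when there is no inertia. With constant inertia, $\phi_k=O(k^{-1}\ln^{-p}k)$ forces strong convergence exactly when $p>2$. For Nesterov's method the same is true of $\phi_k=O(k^{-2}\ln^{-p}k)$.
- For Lipschitz pseudo-monotone mappings, Theorem 4 gives the same test for the dual gap of the extragradient method with small constant inertia.

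The closest earlier work is that of Siegel and Wojtowytsch [15]. They showed that the history of a convex gradient flow is integrable and, in Hilbert space, can decay as slowly as any decreasing integrable function. They also showed that finite length imposes a further restriction, so that $\liminf_{t\to\infty} t\ln^2 t\,\phi(t)=0$ in finite dimension. The finite-dimensional assertions of Theorem 1 are discrete counterparts of their results. Convexity of the history of gradient descent is studied in [16], and related estimates for proximal gradient steps are in [17].

Our sufficient conditions follow from short summation arguments. The main contribution is the converse constructions: weakly convergent runs with an exactly prescribed history, and a single unconstrained objective that is critical for all the methods at once.

Both constructions follow a curve on the unit sphere, an idea of Hundal [8]. As in [9,10], we use the Gaussian curve and cones generated by it. Define $\gamma(s)\in L^2(\mathbb R)$ by $\gamma(s)(\xi)=(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Then
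$$\langle\gamma(s),\gamma(s')\rangle=e^{-(s-s')^2/2},\qquad\|\gamma(s)-\gamma(s')\|\le|s-s'|,\qquad\gamma(s)\rightharpoonup0\ \ (s\to\infty).\tag{2}$$

We need three lemmas. The first is the rectifiability theorem for self-contracted curves, applied to $t\mapsto x_{\lfloor t\rfloor}$.

**Lemma 1** ([18]). *Let $\{x_k\}$ be bounded in $\mathbb R^n$, with $\|x_{k+1}-x_l\|\le\|x_k-x_l\|$ whenever $l>k$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

A sequence $\{\phi_k\}_{k\ge0}$ is *convex* if $s_k:=\phi_{k-1}-\phi_k$ is nonincreasing in $k\ge1$. In that case we put
$$\nu_i:=s_i-s_{i+1}\ge0\quad(i\ge1),\qquad m_j:=\sum_{2^j\le i<2^{j+1}}\nu_i,\qquad B_j:=2^j\sqrt{m_j}\quad(j\ge0).$$

**Lemma 2.** *Let $\{\phi_k\}$ be nonnegative, convex and summable. Then*
$$\phi_k=\sum_i\nu_i(i-k)^+,\qquad\sum_jB_j^2\le\sum_ii^2\nu_i<\infty.\tag{3}$$
*The series $\sum_{k\ge1}\sqrt{\phi_k/k}$, $\sum_k\sqrt{s_k}$ and $\sum_jB_j$ converge or diverge together.*

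**Proof.** Both $\phi_k$ and $s_k$ decrease to $0$. Summing twice gives the formula for $\phi_k$. Hence $\sum_k\phi_k=\sum_i\nu_i\,i(i+1)/2$, which proves (3).

Since $ks_{2k+1}\le ks_{2k}\le\phi_k$, convergence of the first series implies that of the second. Since $m_j\le s_{2^j}$, Cauchy condensation shows that convergence of the second implies that of the third. Finally, (3) gives $\phi_{2^j}\le2\sum_{i\ge j}2^{-i}B_i^2$, so
$$\sqrt{2^j\phi_{2^j}}\le\sqrt2\sum_{i\ge j}2^{(j-i)/2}B_i .$$
By condensation, convergence of the third series implies that of the first. $\square$

A *rate* is a nonincreasing function $\psi:[1,\infty)\to(0,\infty)$. It is *regular* if $\psi(4\tau)/\psi(\tau)$ has a limit as $\tau\to\infty$. Every regularly varying rate is regular. Put
$$\mathcal I(\psi):=\int_1^\infty\sqrt{\frac{\psi(\tau)}{\tau}}\,d\tau,\qquad\beta_j:=2^j\sqrt{\psi(4^j)}\quad(j\ge0).$$
The integral over $[4^j,4^{j+1}]$ lies between $\beta_{j+1}$ and $2\beta_j$. Thus $\mathcal I(\psi)<\infty$ if and only if $\sum_j\beta_j<\infty$.

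**Lemma 3.** *If $\mathcal I(\psi)=\infty$, there are numbers $0<h_j\le\beta_j$ with $h_j=o(\beta_j)$, $\sum h_j=\infty$ and $\sum h_j^2\le1$. If $\psi$ is also regular, then $\lim\psi(4\tau)/\psi(\tau)\ge1/4$, and one can have $h_{j+1}/h_j\to1$ as well.*

**Proof.** Put $\bar\beta_j=\min\{\beta_j,1\}$, $S_j=1+\sum_{i\le j}\bar\beta_i$, $S_{-1}=1$ and $h_j=\bar\beta_j/S_j$. Then $S_j\to\infty$, and $\sum h_j=\infty$ by the Abel–Dini theorem. Also $h_j^2\le1/S_{j-1}-1/S_j$.

If $\psi$ is regular, then $\beta_{j+1}/\beta_j$ has a limit, which is at least $1$ by the ratio test. If it exceeds $1$, then $\bar\beta_j=1$ eventually. In either case $\bar\beta_{j+1}/\bar\beta_j\to1$, and also $S_{j+1}/S_j\to1$. $\square$

Section 2 contains the algorithms and the theorems. Section 3 gives examples, and Section 4 concludes.

## 2. Algorithms and Convergence

Until Algorithm 2 is introduced, we work under the following hypotheses.

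- $(C,\Lambda)$ is a convex problem, and $A=\nabla\Lambda$ is $L$-Lipschitz.
- $\lambda>0$, and $T:H\to C$ is one of these maps:
  - (T1) the gradient projection step $Tw=P_C(w-\lambda Aw)$, with $\lambda L\le1$;
  - (T2) the extragradient step $Tw=P_C(w-\lambda AP_C(w-\lambda Aw))$, with $\lambda L\le1/2$;
  - (T3) the proximal step $Tw=\operatorname{argmin}_{u\in C}\{\Lambda(u)+\|u-w\|^2/(2\lambda)\}$;
  - (T4) two successive gradient projection steps of size $\lambda/2$, with $\lambda L\le2$.
- The sequence $\{t_k\}_{k\ge0}$ satisfies $1\le t_k\le t_{k+1}$ and $t_{k+1}^2-t_{k+1}\le t_k^2$.

Step (T4) is the inner step of the algorithms in [11]. We use it only for gradients, since it increases the distance to the solution when $C=\mathbb R^2$ and $A$ is the rotation by $\pi/2$.

**Algorithm 1**

**Input:** $T$, $\{t_k\}$ and $x_0\in C$. Set $x_{-1}=x_0$ and $\tau_0=t_0^2$.

**For** $k=0,1,2,\dots$:

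1. Compute $\alpha_k=(t_k-1)/t_{k+1}$ and $w_k=x_k+\alpha_k(x_k-x_{k-1})$.
2. Compute $x_{k+1}=Tw_k$.
3. Set $\tau_{k+1}=\tau_k+t_{k+1}$.

The number $\tau_k$ is the natural clock of the method. The choice $t_k\equiv1$ means no inertia and gives $\tau_k=k+1$. The choice $t_k\equiv1/(1-\alpha)$ gives constant inertia $\alpha\in[0,1)$ and $\tau_k\asymp k$. Nesterov's rule $t_0=1$, $t_{k+1}^2-t_{k+1}=t_k^2$ gives $\tau_k\asymp k^2$; with (T1) this is FISTA. We write $d_k:=x_k-x_{k-1}$.

The four steps share a standard inequality; compare [3].

**Proposition 1.** *For all $w\in H$ and $p\in C$,*
$$2\lambda(\Lambda(Tw)-\Lambda(p))\le\|w-p\|^2-\|Tw-p\|^2.\tag{4}$$

**Proof.** Let $u=P_C(w-\lambda Ay)$. Convexity and the descent lemma give
$$\Lambda(u)-\Lambda(p)\le\langle Ay,u-p\rangle+\tfrac L2\|u-y\|^2 .$$
By (1), it suffices to have $\lambda L\|u-y\|^2\le\|u-w\|^2$. For (T1) take $y=w$, and for (T3) take $y=u$. For (T2) take $y=P_C(w-\lambda Aw)$. Then $\|u-y\|\le\frac12\|w-y\|$, and so $\|u-y\|\le\|u-w\|$.

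For (T4), add the inequalities for the two half steps. The second half step does not increase $\Lambda$, as one sees by taking $p$ to be its starting point. $\square$

To construct runs, we use linear objectives. Let $c\in H$ and $x_k\rightharpoonup0$. Put $\phi_k=\langle c,x_k\rangle$ and $g_k=x_{k-1}-x_k$. We call $(c,\{x_k\})$ a *model* with history $\{\phi_k\}$ if, for all $l>k\ge1$,
$$\phi_{k-1}-\phi_k=\|g_k\|^2\ge\|g_{k+1}\|^2,\qquad\sum_{k<i\le l}\big(\langle g_k,g_i\rangle-\|g_i\|^2\big)\ge0.\tag{5}$$
These conditions are linear in the inner products. Hence the orthogonal sum of two models is a model, and their histories add.

**Proposition 2.** *Given a model, let $C$ be the closed convex hull of $\{x_k\}$ and let $\Lambda=\langle c,\cdot\rangle/\lambda$. Then $0$ minimizes $\Lambda$ on $C$, and it is the only minimizer if all $\phi_k>0$. For each of (T1)–(T4), $x_k=Tx_{k-1}$ for all $k\ge1$.*

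**Proof.** By (5), $\phi_k$ decreases to $0$, so $\Lambda\ge0$ on $C$. Also $0\in C$, because $C$ is weakly closed.

Suppose that all $\phi_k>0$. For $u\in H$ and $\varepsilon>0$ there is $K$ with $|\langle u,x_k\rangle|\le\varepsilon+K\langle c,x_k\rangle$ for all $k$. This inequality extends to all points of $C$. Hence every minimizer is $0$.

Next, $\langle g_k,x_l-x_k\rangle\le\phi_l-\phi_k$ for all $l$. For $l>k$ this is (5). For $l<k$ it follows from $\langle g_k,g_i\rangle\le\|g_i\|^2$ for $i\le k$. Thus $g_k-c$ is normal to $C$ at $x_k$, that is, $x_k=P_C(x_{k-1}-c)$. As $A$ is constant, this covers (T1)–(T3). Since $\langle g_k-c,g_k\rangle=0$, the vector $g_k-c$ is normal to $C$ along the whole segment $[x_{k-1},x_k]$. So the half steps of (T4) lead to the midpoint and then to $x_k$. $\square$

We can now state the first main result.

**Theorem 1.** *Fix $L$ and $\lambda$, and consider Algorithm 1 with $t_k\equiv1$ and step (T1) or (T3). Let $\{\phi_k\}_{k\ge0}$ be nonnegative.*

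*(i) It is the history of a run on some convex problem if and only if it is convex and summable.*

*Suppose that it is, and put $\Sigma=\sum_{k\ge1}\sqrt{\phi_k/k}$.*

*(ii) It is the history of a strongly convergent run.*

*(iii) If $\Sigma<\infty$, every run with this history has finite length and converges strongly to a solution. Such a run exists in $\mathbb R^2$.*

*(iv) If $\Sigma=\infty$, no run in finite dimension has this history. For every $\delta>0$ there is a run with this history, on a problem with a unique solution $x^*$, such that $x_k\rightharpoonup x^*$ and $\|x_k-x^*\|\to\delta$.*

*The runs constructed have linear objectives in separable spaces, and they are also runs of (T2) and (T4).*

**Proof.** *Step 1: Necessary conditions.* Consider any run. Summing (4) with a solution $p$ gives
$$2\lambda\sum_{k\ge1}\phi_k\le\|x_0-p\|^2.\tag{6}$$

Fix $k\ge1$. Put $q=Ax_{k-1}-Ax_k$ for (T1) and $q=0$ for (T3), and let $v=-d_k/\lambda-q$. Then $v-Ax_k$ is normal to $C$ at $x_k$. Hence
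$$\Lambda(p)-\Lambda(x_k)\ge\langle v,p-x_k\rangle\qquad\forall p\in C.\tag{7}$$
The Baillon–Haddad inequality [19] and $\lambda L\le1$ give $\langle q,-d_k\rangle\ge\lambda\|q\|^2$ for (T1). So $\langle q,v\rangle\ge0$ in both cases. It follows that $\langle v,-d_k\rangle\ge\lambda\|v\|^2$, and thus $\lambda\|v\|\le\|d_k\|$. Nonexpansiveness of $P_C$, or of the proximal map, gives $\|d_{k+1}\|\le\lambda\|v\|$.

Taking $p=x_{k+1}$ and $p=x_{k-1}$ in (7), we obtain $s_{k+1}\le\lambda\|v\|^2\le s_k$. So the history is convex. Using also (4) with $w=p=x_{k-1}$, we find
$$\lambda s_{k+1}\le\|d_k\|^2\le2\lambda s_k .$$
By Lemma 2, the run has finite length if and only if $\Sigma<\infty$. In that case it converges strongly, and the limit is a solution because $\phi_k\to0$.

By (4), the run is bounded. For $l>k$, (4) with $p=x_l$ gives $\|x_{k+1}-x_l\|\le\|x_k-x_l\|$. Lemma 1 now shows that $\Sigma<\infty$ in finite dimension.

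It remains to construct runs. By Proposition 2, we need models with history $\{\lambda\phi_k\}$. We rename this sequence $\{\phi_k\}$.

*Step 2: Strongly convergent models.* In $\ell^2$ take
$$c=(\sqrt{\nu_i})_{i\ge1},\qquad x_k=\big(\sqrt{\nu_i}\,(i-k)^+\big)_{i\ge1}.$$
By (3), $x_k\to0$ strongly and $\langle c,x_k\rangle=\phi_k$. Moreover $\langle g_k,g_i\rangle=s_i$ for $i\ge k$, so (5) holds. This completes (i) and (ii).

If $\Sigma<\infty$, choose $\eta>0$ with $2\eta^2s_1\le1$. In $\mathbb R^2$ take
$$c=(0,1/\eta),\qquad g_k=\Big(\sqrt{s_k-\eta^2s_k^2},\ \eta s_k\Big),\qquad x_k=\sum_{i>k}g_i .$$
The series converges by Lemma 2, and $\|g_k\|^2=s_k$. Both coordinates of $g_k$ are nonnegative and nonincreasing, so (5) holds. This completes (iii).

*Step 3: A polygon near the sphere.* From now on $\Sigma=\infty$, so that $\sum B_j=\infty$ and $\sum B_j^2<\infty$. Call $j$ a *peak* if $2^{-i/2}B_i\le2^{-j/2}B_j$ for all $i\ge j$. Note that $B_j>0$ at a peak. For any $j$, an index $i\ge j$ maximizing $2^{-i/2}B_i$ is a peak, and $B_j\le2^{(j-i)/2}B_i$. Therefore the sum of $B_j$ over the peaks diverges. Passing to a residue class modulo $12$, we get peaks $j_1<j_2<\cdots$ with
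$$j_{n+1}-j_n\ge12,\qquad\sum_nB_{j_n}=\infty .$$

For $\varepsilon>0$ and $n\ge1$ put $h_n=\varepsilon B_{j_n}$ and $a_n=\sum_{i\ge n}2^{n-i}h_i$. Then $\|a\|_{\ell^2}\le2\|h\|_{\ell^2}=O(\varepsilon)$. For $n\ge0$ define
$$\theta_n=\sum_{1\le i\le n}h_i,\qquad\rho_n=\delta\exp\sum_{i>n}\big(a_ih_i+h_i^2/2\big),\qquad p_n=\rho_n\gamma(\theta_n).$$
Thus $p_n\rightharpoonup0$ and $\|p_n\|\downarrow\delta$. The edges $D_n=p_{n-1}-p_n$ satisfy
$$\|D_n\|^2=(\rho_{n-1}-\rho_n)^2+2\rho_{n-1}\rho_n\big(1-e^{-h_n^2/2}\big),\qquad0\le\rho_{n-1}-\rho_n\le\rho_0(a_n+h_n/2)h_n .$$
So $\|D_n\|/(\delta h_n)\to1$ as $\varepsilon\to0$, uniformly in $n$. Fix $\varepsilon$ so small that
$$\tfrac12\delta h_n\le\|D_n\|\le2\delta h_n\quad\forall n,\qquad64\delta^2\varepsilon^2\max\{1,s_1\}\le1.\tag{8}$$

Let $r\ge n\ge 1$ and $\Delta=\theta_r-\theta_n$. By (2),
$$\langle D_n,p_r\rangle=\rho_n\rho_re^{-\Delta^2/2}\big(e^{(a_n-\Delta)h_n}-1\big)\le\rho_n^2\big(e^{(a_n-\Delta)^+h_n}-1\big),$$
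with equality for $r=n$. Subtracting, we obtain
$$\langle D_n,p_n-p_r\rangle\ge\delta^2h_n\min\{a_n,\Delta\}\ge\delta^2h_n\sum_{n<i\le r}2^{n-i}h_i.\tag{9}$$

*Step 4: Moving along the polygon.* Let $N_0=0$, and choose any integers $N_n\in[2^{j_n},2^{j_n+1})$. The vertex $p_n$ will be reached at time $N_n$. Put $\ell_n=N_n-N_{n-1}$ and $v_n=\|D_n\|/\ell_n$. We have $2^{j_n-1}\le\ell_n\le2^{j_n+1}$. Since $j_n$ is a peak,
$$\frac{h_i}{\ell_i}\le4\cdot64^{\,n-i}\,\frac{h_n}{\ell_n}\qquad(i>n).\tag{10}$$
By (8) and (10), $v_{n+1}\le v_n/4$ and $v_n\le4\delta\varepsilon\sqrt{m_{j_n}}\le1/2$. Let $\sigma_n\in(0,1/2]$ solve $\sigma_n=v_n^2+\sigma_n^2$. Then $\sigma_n$ decreases to $0$, and
$$\sigma_n\le2v_n^2\le m_{j_n}.\tag{11}$$

In $H_0=L^2(\mathbb R)\oplus\mathbb R$ put $c=(0,1)$ and $x_k=(\xi_k,\chi_k)$. Here $\xi_{N_n}=p_n$, the point $\xi_k$ is affine in $k$ between these times, and
$$\chi_k=\sum_n(\sigma_n-\sigma_{n+1})(N_n-k)^+ .$$
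By (11) and (3), $\chi_k$ is bounded and tends to $0$, uniformly in the choice of $\{N_n\}$. Since $D_n\to0$, the points $x_k$ are uniformly bounded, $x_k\rightharpoonup0$ and $\|x_k\|\to\delta$.

We verify (5). For $N_{n-1}<k\le N_n$ we have $g_k=(D_n/\ell_n,\sigma_n)$. Hence $\|g_k\|^2=\sigma_n=\chi_{k-1}-\chi_k$, and the first condition holds. The sum in the second condition vanishes for $l\le N_n$ and is affine in $l$ on each later interval $[N_{r-1},N_r]$. It is therefore enough to take $l=N_r$ with $r>n$. The sum is then at least
$$\frac{\langle D_n,p_n-p_r\rangle}{\ell_n}-\sum_{n<i\le r}\ell_i\sigma_i.\tag{12}$$
For $i>n$, (11), (8) and (10) give
$$\ell_i\sigma_i\le\frac{8\delta^2h_i^2}{\ell_i}\le32\cdot64^{\,n-i}\,\frac{\delta^2h_nh_i}{\ell_n}\le\frac{\delta^2h_n}{\ell_n}\,2^{n-i}h_i .$$
By (9), the quantity (12) is nonnegative. So every choice of $\{N_n\}$ gives a model.

*Step 5: Matching the history exactly.* Let the $N_n$ be independent random variables with
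$$\mathbb P(N_n=i)=\nu_i/m_{j_n}\qquad(2^{j_n}\le i<2^{j_n+1}),$$
defined on the product of these finite probability spaces. Each $x_k$ is bounded and is a uniform limit of functions of finitely many $N_n$. Hence $x_k$ and the constant $c$ belong to the separable Hilbert space $L^2(\mathbb P;H_0)$. Taking expectations preserves (5). By dominated convergence, $x_k\rightharpoonup0$ and $\|x_k\|\to\delta$ in this space.

We have obtained a model with history $\mathbb E\chi_k=\sum_i\nu_i'(i-k)^+$, where
$$\nu_i'=\sum_n\mathbb E\big[(\sigma_n-\sigma_{n+1})\mathbf 1_{\{N_n=i\}}\big].$$
At most one $n$ contributes to this sum, so (11) gives $0\le\nu_i'\le\nu_i$. The remainder
$$\phi_k-\mathbb E\chi_k=\sum_i(\nu_i-\nu_i')(i-k)^+$$
is therefore nonnegative, convex and summable. By Step 2 it is the history of a model converging strongly to $0$. The orthogonal sum of the two models has history $\{\phi_k\}$, and its norms tend to $\delta$. Since $\Sigma=\infty$, all $\phi_k$ are positive. Proposition 2 completes (iv). $\square$

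We turn to general $\{t_k\}$. The hypotheses give $t_{k+1}\le t_k+1$ and, by induction, $t_k^2\le\tau_k$. Therefore
$$t_{k+1}\le2t_k,\qquad\tau_{k+1}\le3\tau_k,\qquad\alpha_k\le1-\frac1{t_k}\le1-\frac1{t_{k+1}}\le\frac{\tau_k}{\tau_{k+1}}.\tag{13}$$
Put $F_k=2\lambda\phi_k$ and $G_k=F_k+\|d_k\|^2$. This is the usual energy of inertial methods [20,21]. By (4) with $p=x_k$,
$$G_{k+1}\le F_k+\alpha_k^2\|d_k\|^2\le G_k-\|d_k\|^2/t_k.\tag{14}$$

Let $j_0$ be the least integer with $4^{j_0}>\tau_0$. For $j\ge j_0$, let $k_j$ be the first index with $\tau_k\ge4^j$, and let $I_j=\{k:k_j\le k<k_{j+1}\}$. By (13),
$$4^j\le\tau_{k_j}<3\cdot4^j,\qquad\tfrac12\,4^j\le\tfrac12(\tau_{k_{j+1}}-\tau_{k_j})\le\sum_{k\in I_j}t_k\le4^{j+1}.\tag{15}$$
Below, $M$ denotes positive constants that may change from line to line.

**Theorem 2.** *Let $\psi$ be a rate with $\mathcal I(\psi)<\infty$. If a run of Algorithm 1 satisfies $\phi_k=O(\psi(\tau_k))$, then it has finite length and converges strongly to a solution.*

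**Proof.** From (13) and (14),
$$\tau_{k+1}^2G_{k+1}\le\tau_k^2G_k+(\tau_{k+1}^2-\tau_k^2)F_k .$$
Summing over $I_j$ gives
$$\tau_{k_{j+1}}^2G_{k_{j+1}}\le\tau_{k_j}^2G_{k_j}+M16^j\psi(4^j).$$
So the numbers $b_j=2^{-j}\tau_{k_j}G_{k_j}^{1/2}$ satisfy $b_{j+1}\le b_j/2+M\beta_j$, and hence $\sum b_j<\infty$. By (14), (15) and the Cauchy–Schwarz inequality,
$$\sum_{k\in I_j}\|d_k\|\le\Big(\sum_{k\in I_j}t_k\Big)^{1/2}G_{k_j}^{1/2}\le2b_j .$$
The run thus has finite length. Its limit is a solution, because $\psi(\tau)\to0$. $\square$

Our second main result shows that the test is sharp, by one example that serves for all the methods.

**Theorem 3.** *Let $L>0$, and let $\psi$ be a regular rate with $\mathcal I(\psi)=\infty$. There are a convex function $\Lambda$ on $C=H=L^2(\mathbb R)$, with $L$-Lipschitz gradient and unique minimizer $0$, and a dense $G_\delta$ set $\Omega\subset H$, with the following properties. For all admissible $T$, $\lambda$ and $\{t_k\}$:*

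*(i) every run of Algorithm 1 satisfies $\phi_k=o(\psi(\tau_k))$ and $x_k\rightharpoonup0$;*

*(ii) no run with $x_0\in\Omega$ converges strongly.*

**Proof.** *Step 1: Nested cones.* Take $\{h_j\}$ from Lemma 3, with $h_{j+1}/h_j\to1$. Put $\theta_j=\sum_{i<j}h_i$ and $u_j=\gamma(\theta_j)$. Let $K_j$ be the closed convex cone generated by $\{\gamma(s):s\ge\theta_j\}$.

Let $x=\sum_la_l\gamma(s_l)$ be a finite sum with $a_l\ge0$, and let $x^h=\sum_la_l\gamma(s_l+h)$. Then $\|x^h\|=\|x\|$. By (2) and symmetrization,
$$\langle x^h,x\rangle=e^{-h^2/2}\sum_{l,n}a_la_ne^{-(s_l-s_n)^2/2}\cosh(h(s_l-s_n))\ge e^{-h^2/2}\|x\|^2 .$$
Hence $\|x^h-x\|\le h\|x\|$ for $h\ge0$. By density,
$$\operatorname{dist}(x,K_i)\le(\theta_i-\theta_j)\|x\|\qquad(x\in K_j,\ i\ge j).\tag{16}$$

For $x\in K_j$, $s\in\mathbb R$ and $h\ge0$ we also have
$$0\le\langle x,\gamma(s)\rangle\le e^{h^2/2-h(\theta_j-s)}\langle x,\gamma(s+h)\rangle,\tag{17}$$
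since this holds for the generators by (2). Take $h=1$ and let $j\to\infty$. A point of $\bigcap_jK_j$ is then orthogonal to every $\gamma(s)$, and hence to itself. So $\bigcap_jK_j=\{0\}$.

With $s=\theta_j$ and $h=h_j$, (17) gives $\langle x,u_j-u_{j+1}\rangle\le h_j^2\|x\|/2$ on $K_j$. Applying this to $x=P_{K_j}z$, we get
$$\langle z,u_j-u_{j+1}\rangle\le\tfrac12h_j^2\|z\|+h_j\operatorname{dist}(z,K_j)\qquad\forall z\in H.\tag{18}$$

*Step 2: The objective and the starting points.* Define
$$\Lambda(x)=\frac{3L}{8}\sum_{j\ge0}4^{-j}\operatorname{dist}(x,K_j)^2 .$$
Its gradient $\frac{3L}4\sum_j4^{-j}(x-P_{K_j}x)$ is $L$-Lipschitz, and it vanishes only at $0$. The function $\sqrt\Lambda$ is convex, being the $\ell^2$-norm of a family of nonnegative convex functions. In particular, $\Lambda$ is convex.

Since $h_{j+1}/h_j\to1$, we have $\theta_i-\theta_j\le M(3/2)^{i-j}h_j$ for $i\ge j$. With (16), this yields the second of the estimates
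$$\operatorname{dist}(x,K_j)^2\le M4^j\Lambda(x)\quad(x\in H),\qquad\Lambda(p)\le M4^{-j}h_j^2\|p\|^2\quad(p\in K_j).\tag{19}$$
The first is immediate from the definition.

Put $\eta_J=(\sum_{j\ge J}h_j^2)^{1/2}\le1$ and
$$\Omega=\bigcap_{n\ge1}\bigcup_{J\ge0}\{x:\langle x,u_J\rangle>n\eta_J\}.$$
Each union is open. It is dense because, for every $x$ and $\varepsilon>0$, we have $\langle x+\varepsilon u_J,u_J\rangle\to\varepsilon$ while $\eta_J\to0$. By Baire's theorem, $\Omega$ is a dense $G_\delta$ set.

*Step 3: A Lyapunov inequality.* Fix a run and put $R=\|x_0\|$. From now on $M$ may depend on $\psi$, $L$, $\lambda$ and $\{t_k\}$, but on nothing else. We combine the estimates of [3,20] with the convexity of $\sqrt\Lambda$. Flatness conditions of this kind are used for inertial dynamics in [22].

Let $z_k=x_k+(t_k-1)d_k$, $t=t_{k+1}$, $p\in H$ and $p'=(1-1/t)x_k+p/t$. Then $t(w_k-p')=z_k-p$ and $t(x_{k+1}-p')=z_{k+1}-p$. Moreover,
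$$t^2\Lambda(p')\le\Big((t-1)\sqrt{\Lambda(x_k)}+\sqrt{\Lambda(p)}\Big)^2\le\big(t-\tfrac12\big)\big((t-1)\Lambda(x_k)+2\Lambda(p)\big),$$
and $(t-\frac12)(t-1)\le(1-\frac1{2t})t_k^2\le t_k^2-t_k/4$. So (4), applied at $p'$ and multiplied by $t^2$, gives
$$\|z_{k+1}-p\|^2+t_{k+1}^2F_{k+1}\le\|z_k-p\|^2+t_k^2F_k-\tfrac14t_kF_k+4\lambda t_{k+1}\Lambda(p).$$
By (13), $\tau_{k+1}\alpha_k^2\le\tau_k(1-1/t_k)\le\tau_k-t_k$. Hence (14) gives
$$\tau_{k+1}G_{k+1}\le\tau_kG_k+2t_kF_k-t_k\|d_k\|^2 .$$
Set $V_k(p)=\|z_k-p\|^2+t_k^2F_k+\frac1{12}\tau_kG_k$. The last two displayed inequalities combine to
$$V_{k+1}(p)+\tfrac1{12}t_kG_k\le V_k(p)+4\lambda t_{k+1}\Lambda(p)\qquad\forall p\in H.\tag{20}$$
We also note that
$$\|z_k-x_k\|^2+t_k^2F_k\le\tau_kG_k.\tag{21}$$
Since $V_0(0)\le MR^2$, the case $p=0$ of (20) shows that $\|z_k\|^2$, $\tau_kG_k$ and $\|x_k\|^2$ are at most $MR^2$.

*Step 4: The rate.* For $j\ge j_0$ put $Q_j=4^jG_{k_j}$. Then $Q_j\le MR^2$, and $Q_{j+1}\le4Q_j$ by (14). By (19) and (21),
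$$\operatorname{dist}(z_{k_j},K_j)^2\le MQ_j.\tag{22}$$
For $p=P_{K_j}z_{k_j}$ we therefore have $V_{k_j}(p)\le MQ_j$ and $\Lambda(p)\le M4^{-j}h_j^2R^2$. By (14) and (15), $\sum_{k\in I_i}t_kG_k\ge Q_{i+1}/8$. Summing (20) over $k_j\le k<k_{j+N}$, we obtain
$$Q_{j+1}+\dots+Q_{j+N}\le M_1\big(Q_j+4^Nh_j^2R^2\big),$$
where $M_1$ does not depend on $j$ or $N$.

Fix an integer $N\ge4M_1$. For all large $j$ we have $h_j^2\le2h_i^2$ whenever $j\le i\le j+N$. For such $j$, some $i\in(j,j+N]$ satisfies
$$\frac{Q_i}{h_i^2}\le\frac12\,\frac{Q_j}{h_j^2}+\frac12\,4^NR^2 .$$
By iteration, $Q_j\le Mh_j^2R^2$ along a sequence of indices with gaps at most $N$. Since $Q_{j+1}\le4Q_j$, we conclude that
$$Q_j\le Mh_j^2R^2\qquad\forall j\ge j_0.\tag{23}$$

For $k\in I_j$, Lemma 3 now gives
$$2\lambda\phi_k\le G_k\le M4^{-j}h_j^2R^2=o(\psi(4^j))=o(\psi(\tau_k)).$$
The run is bounded, and its weak cluster points minimize $\Lambda$. So $x_k\rightharpoonup0$, which proves (i). By (21), also $z_k-x_k\to0$.

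*Step 5: Failure of strong convergence.* Let $x_0\in\Omega$, so that $R>0$. Fix $J\ge j_0$ and $r>0$. Summing (20) over $k<k_J$ and using (19), we get
$$V_{k_J}(ru_J)\le V_0(ru_J)+Mr^2h_J^2 .$$
For $j\ge J$, (18), (22) and (23) give
$$V_{k_j}(ru_{j+1})-V_{k_j}(ru_j)=2r\langle z_{k_j},u_j-u_{j+1}\rangle\le MrRh_j^2 .$$
Summing (20) over $I_j$ gives
$$V_{k_{j+1}}(ru_{j+1})\le V_{k_j}(ru_{j+1})+Mr^2h_{j+1}^2 .$$
Together these show that, for all $j\ge J$,
$$r^2-2r\|z_{k_j}\|\le V_{k_j}(ru_j)\le r^2-2r\langle x_0,u_J\rangle+MR^2+M(r^2+rR)\eta_J^2 .$$
Choose $r=R/\eta_J$. Then
$$\|z_{k_j}\|\ge\langle x_0,u_J\rangle-MR\eta_J\qquad\forall j\ge J,$$
with $M$ independent of $J$. As $x_0\in\Omega$, the right side is positive for some $J\ge j_0$. Since $z_k-x_k\to0$, the run does not converge strongly to its weak limit $0$. $\square$

**Corollary 1.** *Fix $L$, $\lambda$, $\{t_k\}$ and one of the steps (T1)–(T4). Let $\psi$ be a rate, and assume that $\psi$ is regular or that $t_k\equiv1$. The bound $\phi_k=O(\psi(\tau_k))$ implies strong convergence of Algorithm 1 on every convex problem if and only if $\mathcal I(\psi)<\infty$.*

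**Proof.** By Theorems 2 and 3, only the case $t_k\equiv1$, $\mathcal I(\psi)=\infty$ remains. With $\{h_j\}$ from Lemma 3, put
$$\phi_k=\sup_j4^{-j}h_j^2(1-4^{-j}k)^+ .$$
This sequence is convex, $\sum\phi_k\le\sum h_j^2$, and $\phi_k\le\psi(k+1)$. For $j\ge1$, the sum of $\sqrt{\phi_k/k}$ over $4^{j-1}<k\le2\cdot4^{j-1}$ is at least $h_j/4$. Thus Theorem 1(iv) applies. $\square$

We now return to Problem 1 with a pseudo-monotone mapping. The following is the inertial extragradient method of [5], with constant parameters and no relaxation.

**Algorithm 2**

**Input:** $\lambda>0$, $\alpha\in[0,1)$ and $x_0\in C$. Set $x_{-1}=x_0$.

**For** $k=0,1,2,\dots$:

1. Compute $w_k=x_k+\alpha(x_k-x_{k-1})$.
2. Compute $y_k=P_C(w_k-\lambda Aw_k)$.
3. Compute $x_{k+1}=P_C(w_k-\lambda Ay_k)$.

The objective error is replaced by the dual gap
$$\mu_D(x)=\sup_{y\in D}\langle Ay,x-y\rangle,\qquad D\subset C .$$
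For continuous pseudo-monotone $A$, Minty's lemma says that the zeros of $\mu_C$ in $C$ are exactly the solutions [23]. This is the only role of pseudo-monotonicity below. Weak continuity of $A$ is not needed.

**Theorem 4.** *Let $\lambda L<1$, $\kappa=(1-\lambda L)/2$ and $\alpha(1+\alpha)\le\kappa(1-\alpha)^2$. Let $\psi$ be a rate.*

*(i) Let $\mathcal I(\psi)<\infty$, and let $A$ be pseudo-monotone and $L$-Lipschitz. Suppose that a run of Algorithm 2 satisfies $\mu_D(x_k)\le M\psi(k)$ for all $k\ge1$, where $D\subset C$ contains all $y_k$. Then it converges strongly to a point of $VI(C,A)$.*

*(ii) Let $\mathcal I(\psi)=\infty$, and assume that $\psi$ is regular or that $\alpha=0$. Then there is a run, with $A$ monotone and $L$-Lipschitz, that satisfies $\mu_C(x_k)=O(\psi(k))$ and converges weakly but not strongly to a solution. If $\alpha=0$, the mapping $A$ can be constant.*

**Proof.** (i) Apply (1) to $x_{k+1}$ with a point $p\in C$, and to $y_k$ with the point $x_{k+1}$. Adding the results and using the Lipschitz bound, we find
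$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-(1-\lambda L)\big(\|w_k-y_k\|^2+\|y_k-x_{k+1}\|^2\big)+2\lambda\langle Ay_k,p-y_k\rangle .$$
Hence
$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-\kappa\|d_{k+1}-\alpha d_k\|^2+2\lambda\mu_D(p).\tag{24}$$

With $p=x_k$ this gives $\|d_{k+1}\|^2\le\alpha^2\|d_k\|^2+M\psi(k)$. So $\{d_k\}$ is bounded and $\|d_{4n}\|^2\le M(\alpha^{6n}+\psi(n))$. In particular, $\sum_j\|d_{4^j}\|<\infty$.

Now let $n=4^j$, $p=x_n$ and $e_k=\|x_k-x_n\|^2$. As in [4], we use
$$\|w_k-p\|^2=(1+\alpha)e_k-\alpha e_{k-1}+\alpha(1+\alpha)\|d_k\|^2,$$
$$\|d_{k+1}-\alpha d_k\|^2\ge(1-\alpha)\big(\|d_{k+1}\|^2-\alpha\|d_k\|^2\big).$$
Put $\Gamma_k=e_k-\alpha e_{k-1}+\kappa(1-\alpha)\|d_k\|^2$. By (24) and the condition on $\alpha$, we have $\Gamma_{k+1}\le\Gamma_k+M\psi(n)$. Also $\Gamma_n\le\|d_n\|^2$. Thus
$$e_k\le\alpha e_{k-1}+\|d_n\|^2+Mn\psi(n)\qquad(n<k\le4n).$$
Since $e_n=0$, it follows that
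$$\max_{4^j\le k\le4^{j+1}}\|x_k-x_{4^j}\|\le M\big(\|d_{4^j}\|+\beta_j\big).$$
The right side is summable in $j$, so $x_k$ converges strongly to some $x$. Let $y=P_C(x-\lambda Ax)$. By continuity, $x=P_C(x-\lambda Ay)$. Then $\|x-y\|\le\lambda L\|x-y\|$, so $x=y$ and $x\in VI(C,A)$.

(ii) If $A=\nabla\Lambda$ with $\Lambda$ convex, then $0\le\mu_C(x_k)\le\phi_k$. If this gradient is $L/2$-Lipschitz, Algorithm 2 is Algorithm 1 with (T2) and $t_k\equiv1/(1-\alpha)$. Here $\tau_k\ge k$. For regular $\psi$, apply Theorem 3 with $L/2$ in place of $L$. For $\alpha=0$, use the linear objective from the proof of Corollary 1. $\square$

## 3. Examples

**Example 1 (exact histories).** Let $\phi_k=(k+2)^{-1}\ln^{-p}(k+2)$ with $p\ge0$. This sequence is convex. For the gradient projection method, Theorem 1 shows which kinds of runs have exactly this history.

| Exponent | Run in finite dimension | Strongly convergent run | Run converging only weakly |
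|---|---|---|---|
| $p\le1$ | no | no | no |
| $1<p\le2$ | no | yes | yes |
| $p>2$ | yes | yes | no |

**Example 2 (inertial methods).** The rate $\psi(\tau)=\tau^{-1}(1+\ln\tau)^{-p}$, $p\ge0$, is regular, and $\mathcal I(\psi)<\infty$ exactly when $p>2$. For Nesterov's rule, and for the rules $t_k=1+k/a$ with $a\ge2$ [20], we have $\tau_k\asymp k^2$. For these methods, $\phi_k=O(k^{-2}\ln^{-p}k)$ with $p>2$ forces strong convergence. For $p=2$, Theorem 3 gives a smooth unconstrained problem on which $\phi_k=o(k^{-2}\ln^{-2}k)$ from every starting point, while convergence is only weak from every point of $\Omega$. On the same problem, constant inertia gives $\phi_k=o(k^{-1}\ln^{-2}k)$, and convergence from $\Omega$ is again only weak.

**Example 3 (residuals).** The experiments in [11] monitor $E_k=\|x_k-P_C(x_k-\lambda Ax_k)\|$. For the extragradient method with $\lambda L<1$, we have $\|x_{k+1}-x_k\|\le2E_k$. So a summable bound on $E_k$ forces strong convergence. No other nonincreasing bound does.

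Indeed, let $\{r_k\}_{k\ge1}$ be positive and nonincreasing, with $\sum r_k=\infty$. By condensation, $\bar r_k=\min\{r_k,1/k\}$ is not summable either. Put $b_k=\bar r_k/(1+\sum_{i\le k}\bar r_i)$. This sequence is nonincreasing, and as in Lemma 3 we have $\sum b_k=\infty$ and $\sum kb_k^2<\infty$. By Lemma 2, Theorem 1(iv) applies to $\phi_k=\lambda^{-1}\sum_{i>k}b_i^2$. The resulting run converges only weakly, and (5) gives $E_k=b_{k+1}\le r_k$.

**Example 4 (the time scale).** We report no computations, because the failure of strong convergence develops too slowly to be observed. Consider Algorithm 1 with $t_k\equiv1$, and let $R$ be the distance from $x_0$ to the solution set. Inequality (6) holds for all four steps. Together with (14), it gives $\sum_{i\ge1}i\|d_{i+1}\|^2\le\sum_{i\ge1}F_i\le R^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^k\|x_{i+1}-x_i\|\le R\sqrt{1+\ln k}.$$
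A run that converges only weakly has infinite length, yet this sum is less than $6R$ for $k=10^{15}$.

## 4. Conclusions

For the gradient projection and proximal point methods on convex problems, the link between objective values and strong convergence works in one direction only. Strong convergence places no restriction on the history. The history forces strong convergence exactly when $\sum_k\sqrt{\phi_k/k}<\infty$, which is exactly when it can occur in finite dimension. Measured in the clock $\tau_k$, the same test is sharp among regular rates for the inertial methods of Algorithm 1. It also governs the dual gap in Algorithm 2.

We have not described the individual histories of inertial methods, which need not be monotone. Nor have we decided sharpness for irregular rates in the presence of inertia.
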